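# The cardinality of a scale-free coverage-based representation for optimization problems with three or more objective functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The coverage error of a representation depends on the units of the objectives. A subset of the nondominated set is called scale-free of order $k$ if, in every monotone norm, it covers the nondominated set at least as well as the best $k$ points chosen for that norm. For bounded nondominated sets and three objectives, $\Theta(k^{3/2})$ points are shown to be necessary and sufficient in the worst case. For every fixed number $p$ of objectives, the answer lies between $\Omega(k^{2-2/p})$ and $\mathcal O(k^2)$. For three objectives with values in $\{0,\dots,L-1\}$ and $k\le L^2$, it is $\Theta(k\min\{\sqrt k,\,1+\log(L^2/k)\})$. The lower bounds persist if any constant factor in the coverage error is tolerated. For three objectives and a finite nondominated set, a box algorithm attains these bounds using $\mathcal O(k^{3/2})$ box-constrained subproblems over the efficient set.

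## 1 Introduction

Consider the problem

$$
(\text{MOP})\qquad \min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s. t. } x\in X
$$

with a fixed number $p\ge2$ of objectives, the main case being $p=3$. Vectors are compared componentwise. A point $y\in Y:=f(X)$ is *nondominated* if no other $z\in Y$ satisfies $z\le y$. These points form the set $Y_N$, whose preimage is the *efficient set* $X_E$. Throughout, $Y_N$ is assumed to be nonempty and bounded. A *box* is a set $B(l,u)=\{y: l\le y\le u\}$.

The quality of a finite substitute for $Y_N$ is measured as proposed by Sayın (2000).

**Definition 1:**
For a norm $\|\cdot\|$ on $\mathbb R^p$, the *coverage error* of a finite nonempty set $Rep\subset\mathbb R^p$ and the best error achievable with $k$ points are

$$
\operatorname{cov}(Rep):=\sup_{y\in Y_N}\min_{z\in Rep}\|y-z\|,\qquad
\operatorname{opt}_k:=\inf\{\operatorname{cov}(Z): Z\subset\mathbb R^p,\ 1\le|Z|\le k\}.
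$$

The norm is *monotone* if $|y_i|\le|z_i|$ for all $i$ implies $\|y\|\le\|z\|$. All weighted $\ell_q$-norms are monotone, in particular the *weighted maximum norms* $\max_i w_i|y_i|$ with $w_1,\dots,w_p>0$. ◇

The Box-Algorithm of Hamacher et al. (2007) for two objectives compares boxes by their area. This comparison is not affected by the units of the objectives. When Kuhn and Ruzika (2014) extended the method to three objectives, they gave up the volume, because a flat box has small volume however long it is, and controlled the coverage error in the maximum norm instead. The independence of units is lost in this step: which edges of a box are the longest, and are therefore bisected, depends on whether time is recorded in hours or in seconds. Their guarantee passes to the other $\ell_q$-norms by equivalence of norms, but the equivalence constants are unbounded once weights are admitted.

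The weights express which differences matter to the decision maker, and this is often unknown before a representation has been seen. We therefore ask how many points are needed to regain the independence of units while keeping the coverage error as the quality measure.

**Definition 2:**
Let $k\ge1$ be an integer and $\alpha\ge1$.

a) A finite set $Rep\subseteq Y_N$ is *scale-free of order $k$* if $\operatorname{cov}(Rep)\le\operatorname{opt}_k$ holds in every monotone norm.

b) A finite set $Rep\subset\mathbb R^p$ is *$\alpha$-approximately scale-free of order $k$* if $\operatorname{cov}(Rep)\le\alpha\cdot\operatorname{opt}_k$ holds in every weighted maximum norm. ◇

Upper bounds will be proven for a), and lower bounds for the weaker requirement b). Hidden constants depend only on $p$ and $\alpha$.

Earlier work on coverage fixes the distance in advance. This applies to the methods with a prescribed coverage error of Sayın (2003) and Kirlik and Sayın (2018, 2024), to the hyperboxing algorithm of Dächert and Teichert (2020), and to the subset selection problems of Vaz et al. (2015) and Boehmer and Wittmann (2025). The multiplicative $\varepsilon$-Pareto sets of Papadimitriou and Yannakakis (2000) are invariant under changes of units. However, they guarantee approximate domination rather than proximity, and their size depends on the range of the objectives.

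For a fixed norm, $\operatorname{opt}_k$ is the value of a $k$-center problem. Bachem et al. (2018) and Braverman et al. (2019) construct summaries for many clustering objectives at once, where the metric is fixed and the aggregation of distances varies. The closest work known to us is that of Har-Peled (2004). He partitions moving points once, so that the partition competes with the best $k$-clustering at every time. His idea of overlaying several clusterings can be transferred to our setting, where it gives $\mathcal O(k^{p-1})$ points, and no single partition can do better (Remark 12). We are not aware of a previous study of Definition 2.

### Our Contribution

The following bounds are proven for the worst-case cardinality of a smallest scale-free representation of order $k$. In the last column, $Y_N\subseteq\{0,\dots,L-1\}^p$, $k\le L^{p-1}$, and $\Lambda:=1+\log_2(L^{p-1}/k)$.

| Objectives | Bounded $Y_N$ | Integer values |
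|---|---|---|
| $p=2$ | $\Theta(k)$ | $\Theta(k)$ |
| $p=3$ | $\Theta(k^{3/2})$ | $\Theta(k\min\{\sqrt k,\Lambda\})$ |
| $p\ge4$ | $\Omega(k^{2-2/p})$ and $\mathcal O(k^2)$ | $\mathcal O(k\Lambda^{p-2})$, tight if $k\ge\Lambda^{(p-1)(p-2)}$ |

Thus, not knowing the units costs a constant factor for two objectives and a factor of order $\sqrt k$ for three. The exponent of $k$ never exceeds $2$, and it tends to $2$ as $p$ grows. Its exact value for fixed $p\ge4$ is left open.

For three objectives and finite $Y_N$, the representation is computed by an algorithm which merges boxes as well as splitting them. Its subproblems are posed over the efficient set, like the one proposed in the last section of Kuhn and Ruzika (2014) and the bilevel programs of Kirlik and Sayın (2018). They are in general harder than $\varepsilon$-constraint problems. If $Y_N$ is given as a list, each is solved by one pass through the list.

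Section 2 replaces the norms by finitely many grids and describes the step from one grid to another. Section 3 contains the upper bound and the algorithm for three objectives. Lower bounds follow in Section 4. Section 5 deals with other numbers of objectives, integer values and a one-sided quality measure.

## 2 Resolutions and Update Step

After a translation, all coordinates of the points of $Y_N$ are nonnegative. Put

$$K:=(8p+1)^p\,k .$$

For $e\in\mathbb Z$, the intervals $[c2^e,(c+1)2^e)$, $c\in\mathbb Z$, form the grid of *mesh* $2^e$. Grouping the points $y\in Y_N$ by the interval containing $y_i$ gives a partition of $Y_N$ into nonempty classes. For a large mesh there is only one class, and halving the mesh splits each class into at most two.

**Definition 3:**
Let $\mathcal P_i^1=\{Y_N\},\mathcal P_i^2,\dots,\mathcal P_i^{m_i}$ be the distinct partitions with at most $K$ classes obtained in this way for objective $i$, listed from coarse to fine. The indices $1,\dots,m_i$ are the *levels* of objective $i$.

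A *resolution* is a vector $s=(s_1,\dots,s_p)$ of levels. Its *cells* are the classes of the common refinement of $\mathcal P_1^{s_1},\dots,\mathcal P_p^{s_p}$, and $N(s)$ is their number. The resolution is *admissible* if $N(s)\le K$. A set *serves* $s$ if it meets every cell of $s$. ◇

The function $N$ is nondecreasing, and raising one level by one at most doubles it. A set serving $s$ also serves every $s'\le s$. The componentwise minimum and maximum are denoted by $s\wedge s'$ and $s\vee s'$.

**Proposition 4:** *For every monotone norm there is an admissible resolution all of whose cells have diameter at most $\operatorname{opt}_k$. Hence, a finite subset of $Y_N$ which serves all admissible resolutions is scale-free of order $k$.*

**Proof:**
Let $r:=\operatorname{opt}_k$. If $r=0$, then $|Y_N|\le k$, and sufficiently small meshes give an admissible resolution whose cells are singletons.

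Let $r>0$, and let $w_i$ be the norm of the $i$-th unit vector. Monotonicity and the triangle inequality give

$$\max_i w_i|y_i|\le\|y\|\le\sum_i w_i|y_i| .$$

Choose $Z$ with $|Z|\le k$ and $\operatorname{cov}(Z)<2r$, and choose meshes $h_i$ with $r/(2pw_i)<h_i\le r/(pw_i)$. For each $y\in Y_N$, some $z\in Z$ satisfies $|y_i-z_i|<2r/w_i<4ph_i$ for all $i$. An interval of length $8ph_i$ meets at most $8p+1$ grid intervals, so at most $K$ grid boxes meet $Y_N$. In particular, each of the $p$ partitions has at most $K$ classes, and the meshes define an admissible resolution. Its cells have diameter at most $\sum_i w_ih_i\le r$. □

The resolutions will be served one after the other, reusing points wherever possible.

**Definition 5:**
A *sweep* is a sequence $\sigma=(s^1,\dots,s^T)$ of resolutions in which each coordinate is either nondecreasing or nonincreasing. Its *cost* is

$$
\operatorname{cost}(\sigma):=N(s^1)+\sum_{t<T}\big(N(s^{t+1})-N(s^t\wedge s^{t+1})\big).\qquad\diamond
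$$

Rearranging the terms gives

$$
\operatorname{cost}(\sigma)=N(s^T)+\sum_{t<T}\big(N(s^t)-N(s^t\wedge s^{t+1})\big).\tag{1}
$$

**Observation 6:**
All members of a sweep $\sigma$ can be served with at most $\operatorname{cost}(\sigma)$ points of $Y_N$. Indeed, a set serving $s^t$ meets all cells of $s^t\wedge s^{t+1}$, and therefore at least $N(s^t\wedge s^{t+1})$ cells of $s^{t+1}$. It suffices to add one point from each remaining cell. ◇

If $Y_N$ is finite, a sweep can be carried out with the subproblems

$$
(P_{i,B}^{\pm})\qquad \min\ \pm f_i(x)\quad\text{s. t. } x\in X_E,\ f(x)\in B,
$$

where some of the inequalities describing the box $B$ may be strict. If $Y_N\cap B\neq\emptyset$, these $2p$ problems yield a point of this set and its *hull*, i.e. the smallest box containing it.

For each level, one mesh inducing it is fixed. For each cell of the current resolution $s$, its hull and one of its points are stored. The *update step* from $s$ to $s'$ has two parts.

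1. **Merge.** Stored boxes lying in the same grid box of $s\wedge s'$ are replaced by their common hull. No subproblem is needed.
2. **Split.** As long as a stored box $B(l,u)$ is not contained in one grid box of $s'$, choose $i$ and a grid value $c$ with $l_i<c\le u_i$. Replace the box by the hulls of its nondominated points with $y_i<c$ and with $y_i\ge c$.

Both parts of a split are nonempty, because $l_i$ and $u_i$ are attained. Hence, exactly $N(s')-N(s\wedge s')$ splits occur. Starting from $(1,\dots,1)$, a sweep $\sigma$ thus requires at most $4p\cdot\operatorname{cost}(\sigma)$ subproblems.

## 3 Properties of the Subdivisions

A sweep may have many members, and a single update step may replace a constant fraction of the cells. The first lemma shows that this cannot happen often.

**Lemma 7:** *If every member of a sweep $\sigma$ has at most $M$ cells, then $\operatorname{cost}(\sigma)\le4M^{3/2}$.*

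**Proof:**
Let $\mathcal R_t$ be the common refinement of the partitions $\mathcal P_i^{s_i^t}$ over the nondecreasing coordinates $i$, and let $\mathcal Q_t$ be the common refinement over the other coordinates. An empty set of coordinates gives the partition $\{Y_N\}$. The classes of $\mathcal R_t$ and $\mathcal Q_t$ are called *rows* and *columns*, respectively. There are at most $M$ of each. As $t$ grows, rows are split and columns are merged.

For $R\subseteq Y_N$, let $d_t(R)$ be the number of columns of $\mathcal Q_t$ meeting $R$. It is nonincreasing in $t$, and

$$
N(s^t)=\sum_{R\in\mathcal R_t}d_t(R),\qquad N(s^t\wedge s^{t+1})=\sum_{R\in\mathcal R_t}d_{t+1}(R).
$$

By (1),

$$
\operatorname{cost}(\sigma)\le M+\sum_{t<T}\sum_{R\in\mathcal R_t}\big(d_t(R)-d_{t+1}(R)\big).
$$

The terms of the double sum are divided into two groups.

*Case 1: $d_t(R)>\sqrt M$.* For fixed $t$, there are at most $\sqrt M$ such rows. Merging $c$ columns into one lowers the number of columns meeting $R$ by at most $c-1$. Hence, $d_t(R)-d_{t+1}(R)\le|\mathcal Q_t|-|\mathcal Q_{t+1}|$. These terms sum to at most $\sqrt M\,|\mathcal Q_1|\le M^{3/2}$.

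*Case 2: $d_t(R)\le\sqrt M$.* For a fixed set $R$, these terms sum to at most $\sqrt M$, since $d_t(R)$ is nonincreasing. The sets which ever occur as rows are nonempty unions of classes of $\mathcal R_T$, and any two are nested or disjoint. There are at most $2M-1$ such sets, so these terms sum to at most $2M^{3/2}$.

Altogether, $\operatorname{cost}(\sigma)\le M+3M^{3/2}\le 4M^{3/2}$. □

Nondominance enters through the projection inequality for weak antichains of Engel et al. (2020), whose short proof is included. Let $N^{-j}(s)$ be the number of cells after $s_j$ has been reset to $1$, i.e. when objective $j$ is ignored.

**Lemma 8:** *Every resolution satisfies $N(s)\le\sum_{j=1}^pN^{-j}(s)$.*

**Proof:**
Number the classes of each $\mathcal P_i^{s_i}$ in increasing order of $y_i$. The cells then correspond to a set $A_0\subset\mathbb Z^p$, and $N^{-j}(s)$ counts the lines parallel to axis $j$ which meet $A_0$. No point of $A_0$ is smaller than another in all coordinates, because no point of $Y_N$ dominates another.

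For $j=1,\dots,p$, obtain $A_j$ from $A_{j-1}$ by deleting the lowest point on each line parallel to axis $j$. This removes at most $N^{-j}(s)$ points. Suppose that there is a point $a^p\in A_p$. For $j=p,\dots,1$, there is then $a^{j-1}\in A_{j-1}$ which differs from $a^j$ only by a smaller $j$-th coordinate. Thus, $a^0$ is smaller than $a^p$ in all coordinates, a contradiction. Hence, $A_p=\emptyset$. □

This suggests relaxing admissibility. Let

$$\mathcal S:=\{s: N^{-j}(s)\le K\text{ for }j=1,\dots,p\},$$

and let $\mathcal M$ be the set of componentwise maximal elements of $\mathcal S$.

**Lemma 9:**

a) *A finite subset of $Y_N$ which serves all members of $\mathcal M$ is scale-free of order $k$.*

b) *Every $s\in\mathcal M$ satisfies $N(s)\le pK$.*

c) *For every $s\in\mathcal M$ and every $i$, there is $j\ne i$ such that $s_i$ is the largest level of objective $i$ for which $N^{-j}\le K$ holds when the other coordinates of $s$ are kept fixed.*

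**Proof:**
The finite set $\mathcal S$ contains all admissible resolutions, so a) follows from Proposition 4. Part b) follows from Lemma 8.

In c), any $j\ne i$ can be taken if $s_i=m_i$. Otherwise, raising $s_i$ by one violates some constraint $N^{-j}\le K$. Here $j\ne i$, since $N^{-i}$ does not depend on $s_i$. □

Now let $p=3$, so that each constraint of $\mathcal S$ involves only two objectives. For $i\ne\ell$, let $\varphi_{i\ell}(t)$ be the largest level $r$ such that the common refinement of $\mathcal P_i^r$ and $\mathcal P_\ell^t$ has at most $K$ classes. The level $r=1$ always qualifies, and $\varphi_{i\ell}$ is nonincreasing.

**Lemma 10:** *For $p=3$, the set $\mathcal M$ can be partitioned into at most eight sweeps.*

**Proof:**
By Lemma 9 c), each $s\in\mathcal M$ admits a map $\pi:\{1,2,3\}\to\{1,2,3\}$ without fixed points such that

$$s_i=\varphi_{i,\pi(i)}(s_{\pi(i)})\qquad\text{for } i=1,2,3. \tag{2}$$

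There are eight maps without fixed points. Assign each $s$ to one for which (2) holds.

Fix $\pi$. Each of its cycles contains at least two of the three indices, so it has exactly one cycle. An index $c$ on this cycle is reached from every index by iterating $\pi$. By (2), each $s_i$ with $i\neq c$ is obtained from $s_c$ by a composition of nonincreasing functions, and this composition depends only on $\pi$ and $i$. Every such composition is monotone. Sorting the resolutions assigned to $\pi$ by $s_c$ therefore gives a sweep. □

The construction is summarized in Algorithm 1, where every change of the current resolution is executed by the update step.

**Algorithm 1** Scale-free representation (three objectives)

**Input:** A problem (MOP) with $p=3$ and finite $Y_N$, an integer $k\ge1$
**Output:** A set $Rep\subseteq Y_N$ which is scale-free of order $k$

```
 1: Compute the hull of Y_N;  Rep ← ∅
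 2: for i = 1,2,3 do determine the levels of objective i and their meshes
 3: for all ordered pairs (i,ℓ) with i ≠ ℓ do
 4:     s ← (1,1,1);  s_i ← m_i
 5:     for t = 1,…,m_ℓ do
 6:         s_ℓ ← t
 7:         while N(s) > K do s_i ← s_i − 1
 8:         φ_iℓ(t) ← s_i
 9: Compute M from the functions φ_iℓ and partition it as in Lemma 10
10: for each of these sweeps do
11:     Starting from (1,1,1), visit its members in order; at each member,
        add to Rep the stored point of every cell not yet met by Rep
```

**Theorem 11:** *For $p=3$, every bounded nondominated set has a scale-free representation of order $k$ with $\mathcal O(k^{3/2})$ points. If $Y_N$ is finite, Algorithm 1 computes one with $\mathcal O(k^{3/2})$ subproblems $(P_{i,B}^\pm)$.*

**Proof:**
By Lemmas 7 and 9 b), each sweep of Lemma 10 has cost at most $4(3K)^{3/2}$. Observation 6 and Lemma 9 a) give a scale-free representation with at most $32(3K)^{3/2}$ points. Lines 10–11 perform this construction with $\mathcal O(K^{3/2})$ subproblems. It remains to examine lines 2–9.

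In line 2, the level of objective $i$ is raised step by step while the other levels equal $1$. The next mesh is read off the stored hulls: it is the largest one for which the $i$-th edge of some hull is not contained in one grid interval. The process stops when all these edges have length zero or when the new partition has more than $K$ classes. At most $2K$ splits occur.

Lines 4–8 compute $\varphi_{i\ell}$ correctly, because this function is nonincreasing. The visited resolutions form a sweep. The level $s_\ell$ is raised only when $N(s)\le K$, so all of them have at most $2K$ cells. By Lemma 7, the cost is at most $4(2K)^{3/2}$.

Line 9 needs no subproblem, since $\mathcal S=\{s: s_i\le\varphi_{i\ell}(s_\ell)\text{ for all }i\ne\ell\}$. □

**Remark 12:**
The Box-Algorithm certifies its coverage error by a single subdivision into small boxes. Suppose that a single partition of $Y_N$ is required whose parts have diameter at most $\alpha\cdot\operatorname{opt}_k$ in every weighted maximum norm.

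By Proposition 4, the cells of the finest resolution $(m_1,\dots,m_p)$ form such a partition. By Lemma 8, there are at most $pK^{p-1}$ of them.

This order is optimal. Let $Y_N=\{(y,-\sum_iy_i): y\in\{1,\dots,k\}^{p-1}\}$. If $w_i=1$ for some $i<p$ and all other weights tend to zero, then $\operatorname{opt}_k\to0$. Hence, $y_i$ must be constant on each part, and $k^{p-1}$ parts are needed.

The improvement from $k^2$ to $k^{3/2}$ in Theorem 11 thus relies on letting the subdivision vary with the norm while $Rep$ stays fixed. ◇

## 4 Lower Bounds

For three objectives, the idea is to take $m$ planar grids of size $m\times m$ with very different aspect ratios. In the units suited to one grid, each of the others looks like $m$ points. About $2m^2$ points are then enough for each of these $m$ choices of units, whereas $m^3$ points are needed for all of them together. This construction can be iterated.

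Fix $\alpha\ge1$. The *extent* of a finite set in coordinate $i$ is the difference between its largest and smallest $i$-th coordinates.

**Definition 13:**
A *$(d,n,M)$-configuration* is a set $P\subset\mathbb R^d$ of $n$ points, together with vectors $h(y)\in\mathbb R^d_{>0}$ for $y\in P$, such that

(i) the boxes $B(y-h(y),\,y+h(y))$, $y\in P$, are pairwise disjoint, and

(ii) for each $y\in P$, the set $P$ can be partitioned into at most $M$ pieces whose extent in each coordinate $i$ is at most $h_i(y)/\alpha$. ◇

**Lemma 14:** *Let $P$ be a $(d,n,M)$-configuration, and let $p\ge d+1$, $k\ge M$ and $C\in\mathbb R$. Then*

$$Y:=\Big\{\Big(y,\ C-\sum_{i=1}^dy_i,\ 0,\dots,0\Big): y\in P\Big\}\subset\mathbb R^p$$

*satisfies $Y=Y_N$, and every $\alpha$-approximately scale-free representation of order $k$ has at least $n$ points.*

**Proof:**
All points of $Y$ have the same coordinate sum, so $Y=Y_N$.

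Fix $y\in P$. Put $w_i:=1/h_i(y)$ for $i\le d$, and choose the other weights so small that the weighted extent of $Y$ in these coordinates is at most $1/\alpha$. Taking one point of $Y$ for each piece in (ii) shows that $\operatorname{opt}_k\le1/\alpha$ in this norm. Hence, $\operatorname{cov}(Rep)\le1$, and the first $d$ coordinates of some point of $Rep$ lie in $B(y-h(y),y+h(y))$. By (i), different $y$ require different points of $Rep$. □

**Lemma 15:** *If there is a $(d,n,M)$-configuration, then there is a $(2d,\ mn^2,\ M^2+mn)$-configuration for every integer $m\ge1$.*

**Proof:**
Translate $P$ so that all boxes in (i) lie in $[1,\rho]^d$ for some $\rho$. Let $\eta:=\min_{y,i}h_i(y)/\alpha$, and choose $\lambda>\max\{\rho,\rho/\eta\}$. The new set is the union of the layers

$$P_t:=\lambda^tP\times\lambda^{-t}P,\qquad t=1,\dots,m.$$

The point $(\lambda^ty,\lambda^{-t}z)$ receives the vector $(\lambda^th(y),\lambda^{-t}h(z))$.

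Within one layer, the boxes are disjoint by property (i) of $P$. The boxes of layer $t$ have their first coordinate in $[\lambda^t,\rho\lambda^t]$, and these intervals are pairwise disjoint. This proves (i).

For (ii), fix the point $(\lambda^ty,\lambda^{-t}z)$ and partition the layers separately.

- The layer $P_t$ is partitioned into the at most $M^2$ scaled products of a piece for $y$ and a piece for $z$.
- A layer $P_\tau$ with $\tau<t$ is partitioned into the $n$ sets $\lambda^\tau P\times\{\lambda^{-\tau}z'\}$, $z'\in P$. Their extent is at most $\rho\lambda^{t-1}\le\eta\lambda^t$ in the first $d$ coordinates and zero in the others.
- A layer $P_\tau$ with $\tau>t$ is partitioned into the $n$ sets $\{\lambda^\tau y'\}\times\lambda^{-\tau}P$, $y'\in P$. Their extent is zero in the first $d$ coordinates and at most $\rho\lambda^{-t-1}\le\eta\lambda^{-t}$ in the others.

This gives at most $M^2+mn$ pieces of the required extent. □

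**Theorem 16:** *Let $d\le p-1$ be a power of two, where $d=1$ is allowed. For every $\alpha\ge1$ and every $k$, there is a finite nondominated set in $\mathbb R^p$ for which every $\alpha$-approximately scale-free representation of order $k$ has $\Omega(k^{2-1/d})$ points. The constant does not depend on $\alpha$. In particular, $\Omega(k^{3/2})$ points are needed for $p=3$, and $\Omega(k^{2-2/p})$ points for every $p\ge2$.*

**Proof:**
The set $\{1,\dots,m\}$ with $h\equiv1/3$ is a $(1,m,m)$-configuration. By induction, Lemma 15 gives a $(d,\ m^{2d-1},\ c_dm^d)$-configuration for every power of two $d$, where $c_1=1$ and $c_{2d}=c_d^2+1$.

For $k\ge c_d$, apply Lemma 14 with $m=\lfloor(k/c_d)^{1/d}\rfloor$. For smaller $k$, the claim is trivial. Finally, the largest power of two $d\le p-1$ satisfies $d\ge p/2$, and it equals $2$ for $p=3$. □

## 5 Extensions

### 5.1 Other Numbers of Objectives

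Lemma 10 is specific to three objectives. In general, its role is taken by the following theorem of Bárány and Lehel (1987):

> For every $p$ there is a constant $g(p)$ such that each finite set $V\subset\mathbb R^p$ has a subset $W$ with $|W|\le g(p)$ for which every $v\in V$ lies in a box $B(a\wedge b,\,a\vee b)$ with $a,b\in W$.

It is applied here to the set of resolutions rather than to the outcome set.

**Theorem 17:** *For every fixed $p$, every bounded nondominated set in $\mathbb R^p$ has a scale-free representation of order $k$ with $\mathcal O(k^2)$ points. For $p=2$, $\mathcal O(k)$ points suffice.*

**Proof:**
Let $V$ be the set of admissible resolutions, and let $W$ be as above. For $a,b\in W$, each cell of $a\vee b$ is the intersection of a cell of $a$ with a cell of $b$. Hence, $N(a\vee b)\le K^2$.

Choose one point from each cell of each resolution $a\vee b$ with $a,b\in W$. These at most $g(p)^2K^2$ points serve every $s\in V$, because $s\le a\vee b$ for some pair. Proposition 4 gives the first claim.

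For $p=2$, the finest resolution has at most $2K$ cells by Lemma 8, and it suffices to serve this resolution. □

### 5.2 Integer-Valued Objectives

The instances of Theorem 16 with $d\ge2$ spread over many orders of magnitude. The next result shows that this is unavoidable.

**Theorem 18:** *Let $1\le k\le L^{p-1}$ and $\Lambda:=1+\log_2(L^{p-1}/k)$.*

a) *Every nondominated set $Y_N\subseteq\{0,\dots,L-1\}^p$ has a scale-free representation of order $k$ with $\mathcal O(k\Lambda^{p-2})$ points.*

b) *For every fixed $\alpha\ge1$, there is such a set for which every $\alpha$-approximately scale-free representation of order $k$ has $\Omega\big(k\min\{k^{1/(p-1)},\Lambda^{p-2}\}\big)$ points.*

**Proof:**
a) Call a level $r\ge2$ of objective $i$ *fine* if $\mathcal P_i^r$ has more than $K/L^{p-2}$ classes. By integrality, each level $r\ge2$ is induced by a mesh $2^e$ with $1\le2^e<L$, and it has at most $\lceil L/2^e\rceil<2L/2^e$ classes. For a fine level, this gives $2^e<2L^{p-1}/K$, and hence $0\le e<\Lambda$. Each objective therefore has at most $\Lambda+1$ fine levels.

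Let $s\in\mathcal M$ and $s_i<m_i$. By Lemma 9 c), the common refinement of $\mathcal P_i^{s_i+1}$ with $p-2$ other partitions has more than $K$ classes. Each of these other partitions has at most $L$ classes, so $s_i+1$ is fine. Thus, each coordinate takes at most $\Lambda+2$ values on $\mathcal M$.

Now apply Lemma 9 c) with $i=1$. Given $j$, the level $s_1$ is determined by the $p-2$ coordinates other than $1$ and $j$. Maximality then determines $s_j$. Consequently,

$$|\mathcal M|\le(p-1)(\Lambda+2)^{p-2},\tag{3}$$

and the claim follows from Lemma 9 a) and b).

b) For $p=2$, take the $k$ points $(a,k-1-a)$, $0\le a<k$. Then $\operatorname{opt}_k=0$, so all of them are needed.

Let $d:=p-1\ge2$. For integers $m,T\ge1$ with $T^{d-1}\le m$, put

$$
J:=\Big\{t\in\mathbb Z_{\ge0}^d:\sum_it_i=T-1\Big\},\qquad
G_t:=\prod_{i=1}^d\big(2^{t_i}\cdot\{m,\dots,2m-1\}\big).
$$

Then $T^{d-1}/(d-1)!\le|J|\le T^{d-1}\le m$. Let $P:=\bigcup_{t\in J}G_t$, and let $h_i(y):=2^{t_i}/4$ for $y\in G_t$.

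*Claim:* $P$ is a $(d,\ |J|m^d,\ cm^d)$-configuration, where $c:=1+4\alpha\sum_{e\ge0}(de+1)^{d-1}2^{-e}$.

*Proof:* The boxes belonging to one $G_t$ are pairwise disjoint. Their $i$-th coordinates lie in $[2^{t_i}(m-\frac14),\,2^{t_i}(2m-\frac34)]$, and these intervals are disjoint for different values of $t_i$. This proves (i).

For (ii), fix $t\in J$. For $\tau\in J$, let $e:=\max_i(t_i-\tau_i)\ge0$, and let $i$ attain the maximum. The set $G_\tau$ lies on $m^{d-1}$ segments parallel to axis $i$, each shorter than $m2^{t_i-e}$. Each segment can be cut into at most $1+4\alpha m2^{-e}$ pieces of length at most $2^{t_i}/(4\alpha)$.

The differences $t_j-\tau_j$ sum to zero, so they all lie in $[-(d-1)e,\,e]$. Hence, at most $(de+1)^{d-1}$ vectors $\tau$ have a given value of $e$. The total number of pieces is at most $|J|m^{d-1}+(c-1)m^d\le cm^d$. ◇

Put $\beta:=\min\{c^{-1/d},1/(2d)\}$ and $m:=\lfloor\beta k^{1/d}\rfloor$. If $m=0$, then $k$ is bounded by a constant and b) is trivial. Otherwise, $cm^d\le k$ and

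$$\log_2\frac{L}{dm}\ \ge\ 1+\frac1d\log_2\frac{L^d}{k}\ \ge\ \max\Big\{1,\frac{\Lambda}{d}\Big\}.$$

Choose $T:=\min\{\lfloor m^{1/(d-1)}\rfloor,\ \lfloor\log_2(L/(dm))\rfloor\}\ge1$, and apply Lemma 14 with $C:=dm2^T\le L$. All coordinates of $P$ are positive integers below $m2^T$, so the resulting set lies in $\{0,\dots,L-1\}^p$. It requires $|J|m^d=\Omega(k\min\{m,\Lambda^{d-1}\})$ points, and $m=\Theta(k^{1/d})$. □

For three objectives, the bounds agree for all values of the parameters.

**Corollary 19:** *For $Y_N\subseteq\{0,\dots,L-1\}^3$ and $1\le k\le L^2$, the worst-case cardinality of a smallest scale-free representation of order $k$ is*

$$\Theta\Big(k\cdot\min\Big\{\sqrt k,\ 1+\log_2\frac{L^2}{k}\Big\}\Big).$$

*Both the output size and the number of subproblems of Algorithm 1 are at most of this order.*

**Proof:**
The first statement combines Theorems 11 and 18. For the second, it remains to bound both quantities by $\mathcal O(K\Lambda)$.

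Line 2 needs $\mathcal O(K)$ splits. By (1), the cost of a sweep in lines 4–8 is at most $2K$, plus $2K$ for each step lowering $s_i$. Such a step starts at a fine level, so there are at most $\Lambda+1$ of them. The sweeps in lines 10–11 have total cost at most $3K|\mathcal M|$, which is $\mathcal O(K\Lambda)$ by (3). □

### 5.3 A One-Sided Quality Measure

Kuhn and Ruzika (2014, Corollary 12) also consider the guarantee that a shifted copy of $Rep$ dominates $Y_N$. With weights, the necessary shift is

$$\max_{y\in Y_N}\min_{z\in Rep}\max_iw_i(z_i-y_i).$$

For this measure, no bound in terms of $k$ alone is possible, even for $p=2$ and $k=1$.

Let $Y_N$ consist of the points $y^t=(\lambda^t,\lambda^{-t})$, $t=1,\dots,n$, where $\lambda>\alpha+1$. For $w=(\lambda^{-t},\lambda^t)$, the single point $y^t$ needs a shift of at most $1$. Every other point of $Y_N$ needs a shift of at least $\lambda-1>\alpha$ to dominate $y^t$. Hence, a subset of $Y_N$ which is within a factor $\alpha$ of the best single nondominated point for all weights must contain all $n$ points.

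## 6 Conclusion and Future Research

One representation can match the coverage error of the best $k$ points for all units of the objectives at once. For three objectives, its worst-case cardinality was determined up to constant factors, both for arbitrary bounded nondominated sets and as a function of the range of integer-valued objectives. For every fixed number of objectives, quadratically many points suffice, and no smaller exponent works for all $p$.

The exact exponent for fixed $p\ge4$ remains unknown. Theorems 16 and 17 place it in $[3/2,2]$ for four objectives and in $[7/4,2]$ for five. The constants above are large and were not optimized. For computations, Algorithm 1 can be run with any budget $K$, and its output then meets all cells of every grid from Section 2 having at most $K$ cells. It would also be useful to know which scale-free guarantees can be obtained when only the simpler subproblems of the Box-Algorithm are available.
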